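\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{How strong must a compressive hyperprior be? A sharp threshold for duplicated signatures in Bayesian non-negative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive Bayesian non-negative matrix factorization removes unneeded factors through an inverse-gamma hyperprior whose shape is proportional to the sample size $N$. Its existing theory is conditional on the latent allocation of the counts, and does not say whether several factors can go on sharing one signature. We determine how strong the hyperprior must be to prevent this. If its shape is $bN+1$, then for every data set, no local mode of the marginal posterior has more than $\max\{1,\lceil 1/b\rceil-1\}$ active copies of a signature. The bound is attained and does not depend on the shape of the exposure prior. We prove that the Gibbs sampler obeys the same bound once the number of iterations is large compared with $N$, whether or not it has mixed. On data generated by one signature, it therefore reports at most one when $b\geq 1/2$. For every $b<1/2$ it can report several for an exponentially long time, although the posterior concentrates on one. The main tool is a new inequality for negative binomial variables conditioned on their sum.
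\end{abstract}

\section{Introduction}\label{sec:intro}

Poisson non-negative matrix factorization (NMF) writes a matrix of mutation counts in terms of a few signatures and their exposures. To learn the number of signatures, \citet{ZM} fit too many factors and place a \emph{compressive hyperprior} on the mean exposure of each one. The hyperprior carries as much weight as the whole sample. They show that a factor is shrunk to a negligible size if it receives fewer than $a$ latent counts per sample, where $a$ is the shape of the gamma prior on the exposures. The same construction has since been used for mutation rates that vary along the genome \citep{ZPM}.

This result explains what happens to a factor that has already lost its counts. It leaves open why a redundant factor should lose them. Suppose that two factors have the same signature and divide its mutations evenly. Both lie far above the cutoff, and together they fit the data. A sampler that makes small moves will keep both unless this arrangement is unstable. We therefore ask: \emph{how strong must the hyperprior be for the Gibbs sampler to remove every duplicate?}

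We give the hyperprior the shape $bN+1$, where $N$ is the sample size and $b>0$ is its \emph{strength}. The original model has $b=a$. The answer is $b=1/2$. More precisely, the largest number of active copies of one signature that can persist is
\begin{equation}\label{eq:Jb}
J_b=\max\{1,\lceil 1/b\rceil-1\}.
\end{equation}
At local modes, the upper bound holds for every data set and every $N$, with no assumption that the model is correct. For the sampler, it holds as $N\to\infty$ at a typical iteration of any run much longer than $N$. Conversely, there are Poisson data with one signature on which the sampler, started from the prior, keeps $J_b$ copies for an exponentially long time with non-vanishing probability. The threshold cannot be seen in the limit of the posterior, which on those data has one active factor on both sides of $b=1/2$.

The paper is organized as follows. Section~\ref{sec:method} defines the model and the sampler. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations. The Supplementary Material compares our results with earlier work and contains the proofs.

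\subsection{Background on duplicated components}

An overfitted latent variable model can dispose of an extra component by emptying it or by making it a copy of another. For finite mixtures, \citet{RM} showed that the posterior empties extra components when the Dirichlet parameter of the weights is below half the dimension of the component parameter, and not when it is above. \citet{ZM} present compression as an analogue of this emptying. Our results give a corresponding dichotomy for compressive NMF. Here it concerns local modes, and hence the output of the algorithm, and the critical value does not depend on any dimension.

\section{Methodology}\label{sec:method}

\subsection{Model and hyperprior}

Let $X_{mn}$ be the count in channel $m=1,\ldots,M$ of sample $n=1,\ldots,N$, and let $K$ be the number of factors, with $M,K\geq2$. The model is
\begin{gather*}
X_{mn}=\sum_{k=1}^K Y_{mnk},\qquad Y_{mnk}\sim\mathrm{Poisson}(r_{mk}\theta_{kn}),\\
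r_k\sim\mathrm{Dir}(\alpha,\ldots,\alpha),\qquad \theta_{kn}\mid\mu_k\sim\Ga(a,a/\mu_k),\qquad \mu_k\sim\mathrm{InvGa}(bN+1,\varepsilon bN).
\end{gather*}
The signatures $r_k$ are the columns of $R$, the exposures form the matrix $\Theta$, and the $\mu_k$ are the relevance weights. Gamma laws are written with shape and rate. We call factor $k$ \emph{active} if $\mu_k\geq5\varepsilon$, which is the cutoff used by \citet{ZM}. Throughout, we assume $0<\varepsilon\leq a/5$. Their defaults are $a=b=1$, $\varepsilon=0.001$, $\alpha=0.5$ and $K=20$.

\subsection{Posterior inference}

Put $p_k=\mu_k/(a+\mu_k)$, $Y_{nk}=\sum_mY_{mnk}$ and $A_{mk}=\sum_nY_{mnk}$. We study the sampler of \citet{ZM}. It starts from a prior draw of $(R,\Theta,\mu)$, and each iteration consists of four conjugate updates.
\begin{enumerate}[label=(U\arabic*),leftmargin=*]
\item Split each $X_{mn}$ multinomially among the factors, with probabilities proportional to $r_{mk}\theta_{kn}$.
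\item Draw $r_k\sim\mathrm{Dir}(\alpha+A_{1k},\ldots,\alpha+A_{Mk})$.
\item Draw $\theta_{kn}\sim\Ga(a+Y_{nk},1/p_k)$.
\item Draw $\mu_k\sim\mathrm{InvGa}\{(a+b)N+1,\ \varepsilon bN+a\sum_n\theta_{kn}\}$.
\end{enumerate}
We write $(R^{(t)},\mu^{(t)})$ for the values after iteration $t$, and $\widehat K_t$ for the number of factors then active.

\subsection{Stable points of the marginal posterior}

For a single sample $x\in\mathbb N^M$, let $Z=(Z_{mk})$ denote the latent counts, and let $Z_k=\sum_mZ_{mk}$. Integrating out the exposures gives
\begin{equation}\label{eq:f}
f(x\mid R,\mu)=\sum_{z:\ \sum_kz_{mk}=x_m}\ \prod_{k}(1-p_k)^a(a)_{z_k}\prod_m\frac{(p_kr_{mk})^{z_{mk}}}{z_{mk}!},
\end{equation}
where $(a)_j$ is the ascending factorial. This is positive on the set $\mathcal D$ of parameters $(R,\mu)$ for which $R$ has no zero row.

Let $X$ have any law $P$ on $\mathbb N^M$ with finite second moments and $E(X_m)>0$ for all $m$. Write $|x|=\sum_mx_m$, $S=|X|$ and $\bar s=E(S)$. Define
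\[
\Phi(R,\mu)=-E\log f(X\mid R,\mu)+b\sum_k\{\log(\mu_k/\varepsilon)+\varepsilon/\mu_k\}.
\]
When $P$ is the empirical law of the samples, we write $\Phi_N$. The posterior density of $(R,1/\mu)$, relative to the Dirichlet prior times Lebesgue measure, is exactly proportional to $\exp(-N\Phi_N)$.

The derivatives of $\Phi$ involve the quantities
\[
y_k=E\{E(Z_k\mid X)\},\qquad C_{jk}=E\{\cov(Z_j,Z_k\mid X)\},\qquad g_{mk}=E\{\partial\log f(X\mid R,\mu)/\partial r_{mk}\}.
\]
Conditional moments are computed under the model at $(R,\mu)$, and outer expectations under $P$. In the coordinates $\log p_k$, the gradient of $\Phi$ has entries $h(\mu_k)-y_k$ and the Hessian is $\diag\{\kappa(\mu_k)\}-C$, where
\[
h(\mu)=\mu+\frac ba(a+\mu)\Big(1-\frac\varepsilon\mu\Big),\qquad
\kappa(\mu)=\frac{dh}{d\log p}=\frac{a+\mu}{a}\Big(\frac{a+b}{a}\,\mu+\frac{b\varepsilon}{\mu}\Big).
\]
The function $h$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. For $b=a$, its inverse is the elbow curve of \citet{ZM}.

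\begin{definition}\label{def:stable}
A point $(R,\mu)\in\mathcal D$ is \emph{stable} for $P$ if
\[
\text{(i) } y_k=h(\mu_k)\text{ for all }k,\qquad
\text{(ii) } C\preceq\diag\{\kappa(\mu_k)\},\qquad
\text{(iii) } g_{mk}\leq y_k\text{ for all }m,k.
\]
\end{definition}

Condition (iii) is the first-order condition for $r_k$ on the simplex. Thus every local minimizer of $\Phi$ is stable.

\section{Theory}\label{sec:theory}

\subsection{A finite-sample bound on the number of copies}

Factors with a common signature divide their counts like independent negative binomial variables conditioned on their sum. The following lemma limits the share of the weakest one. See Section~\ref{sec:proofs} for all proofs.

\begin{lemma}\label{lem:key}
Let $J\geq2$ and $p_1\geq\cdots\geq p_J>0$. Let $(Z_1,\ldots,Z_J)$ be an integrable random vector in $\mathbb N^J$ whose law, given its sum, is proportional to $\prod_k(a)_{z_k}p_k^{z_k}/z_k!$. Then, whatever the law of the sum,
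\begin{equation}\label{eq:key}
\frac{E(Z_J)}{a+E(Z_J)}\leq\Big(\frac{p_J}{p_{J-1}}\Big)^{Ja/(Ja+1)}\frac{E(Z_{J-1})}{a+E(Z_{J-1})}.
\end{equation}
\end{lemma}

Condition (i) imposes a competing relation. Along the active part of the curve $y=h(\mu)$, the ratio $y/(a+y)$ grows more slowly than $p^{a/(a+b)}$. The two relations conflict as soon as $Ja/(Ja+1)\geq a/(a+b)$. The shape $a$ cancels from this condition, leaving $Jb\geq1$.

\begin{theorem}\label{thm:copies}
Let $P$ be arbitrary, and let $(R,\mu)\in\mathcal D$ satisfy \textup{(i)} and \textup{(ii)}. If $J\geq2$ active factors have the same signature, then $Jb<1$. Hence no signature has more than $J_b$ active copies, and the active signatures are distinct when $b\geq1/2$.
\end{theorem}

Taking $P$ to be the empirical law gives a statement about every data set at its own sample size. Conditions (i) and (ii) involve only changes in $\mu$. The theorem therefore holds under any prior on the signatures that is independent of $\mu$, including priors centred on a catalogue.

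\subsection{Asymptotic results for the sampler}

From now on, the samples are independent with law $P$, and $N\to\infty$ with everything else fixed. All statements hold for almost every data sequence, and probabilities refer to the sampler. Let $\tau$ be an iteration chosen uniformly from $\{1,\ldots,T_N\}$, independently of the chain, where $T_N/N\to\infty$.

\begin{theorem}\label{thm:sampler}
The set of stable points for $P$ is compact, and the distance from $(R^{(\tau)},\mu^{(\tau)})$ to this set tends to zero in probability.
\end{theorem}

The theorem needs no identifiability, allows non-isolated stable points, and does not require the chain to mix. The second-order condition (ii) is essential to its use, since an even split between copies can satisfy (i) and (iii) at any strength.

\begin{corollary}\label{cor:near}
For every $P$ there is $\delta>0$ such that, with probability tending to one, no $J_b+1$ factors active at iteration $\tau$ have signatures that are pairwise within distance $\delta$.
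\end{corollary}

When the data contain one signature, duplication is the only way to overestimate the rank. Call $P$ a \emph{one-signature law} if $X\mid S\sim\mathrm{Multinomial}(S,r^0)$ for a positive probability vector $r^0$, and $\pr(S\geq2)>0$. This includes the rank-one Poisson model with any nonzero exposure of finite variance. Let $R^\circ$ be the matrix whose $K$ columns all equal $r^0$.

\begin{theorem}\label{thm:one}
For a one-signature law, every stable point has $R=R^\circ$, and $\pr(\widehat K_\tau\leq J_b)\to1$. If $b\geq1/2$ and $\bar s>Kh(5\varepsilon)$, then $\pr(\widehat K_\tau=1)\to1$.
\end{theorem}

\subsection{Sharpness of the threshold}

For a one-signature law, consider the point $z^\circ=(R^\circ,\mu^\circ\one)$ with $\mu^\circ=h^{-1}(\bar s/K)$, at which all factors share the counts evenly. Put
\[
\sigma_K=\frac{E\{S(S+Ka)\}}{Ka+1}.
\]

\begin{theorem}\label{thm:trap}
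Let $P$ be a one-signature law with $\sigma_K<K\kappa(\mu^\circ)$. Then $z^\circ$ is a strict local minimizer of $\Phi$. For every neighbourhood $\mathcal O$ of $z^\circ$ there are $t_1<\infty$ and $c>0$ such that
\[
\liminf_{N\to\infty}\ \pr\big\{(R^{(t)},\mu^{(t)})\in\mathcal O\ \text{ for all }t_1\leq t\leq e^{cN}\big\}>0.
\]
This lower limit tends to one as $\alpha\to\infty$.
\end{theorem}

\begin{corollary}\label{cor:trap}
The hypothesis of Theorem~\ref{thm:trap} holds for a one-signature law in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item We have $\bar s>Kh(5\varepsilon)$ and
\begin{equation}\label{eq:dup}
\sigma_K<\frac{(\bar s-Kb)(\bar s+Ka)}{K(a+b)}.
\end{equation}
In this case all $K$ factors are active near $z^\circ$.
\item We have $\sigma_K<Kb-\bar s$. In this case no factor is active near $z^\circ$.
\end{enumerate}
\end{corollary}

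For rank-one Poisson data whose exposures have squared coefficient of variation $v$, we have $E(S^2)=(1+v)\bar s^2+\bar s$. Comparing the coefficients of $\bar s^2$ shows that (a) holds for all large $\bar s$ if
\begin{equation}\label{eq:cv}
K\{b+(a+b)v\}<1.
\end{equation}
For any $a>0$ and $b<1/2$, this is satisfied by $K=J_b\geq2$ and small $v$. Hence the bound $J_b$ cannot be lowered in Theorem~\ref{thm:copies}, Corollary~\ref{cor:near} or Theorem~\ref{thm:one}. The next result shows that the duplicated modes remain when further factors are available, and that the posterior gives them negligible mass.

\begin{proposition}\label{pro:post}
Fix a one-signature law, $a$, $b$ and $K$. The following hold for all sufficiently small $\varepsilon$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \eqref{eq:dup} holds with $J\in\{2,\ldots,K\}$ in place of $K$, then $\Phi$ has a local minimizer with exactly $J$ active factors, all with signature $r^0$.
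\item If $\bar s>b$, the posterior probability that exactly one factor is active tends to one.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:examples}

Take one signature with the same exposure in every sample, so that $S\sim\mathrm{Poisson}(\bar s)$ and $\sigma_K=\bar s(\bar s+1+Ka)/(Ka+1)$. Both examples use the original model, $b=a$.

\textbf{Three signatures in place of one.} Let $a=b=1/4$ and $K=3$. Inequality \eqref{eq:dup} becomes $2\bar s^2/21-\bar s-3/8>0$, which holds for $\bar s\geq11$. With non-vanishing probability, the sampler reports three active factors for an exponentially long time. On the same data, raising $b$ to $1/2$ and leaving $a$ unchanged gives $\widehat K_\tau=1$ with probability tending to one.

\textbf{No signature in place of one.} At the defaults $a=b=1$ and $K=20$, duplicates are excluded. However, the condition of Corollary~\ref{cor:trap}(b) becomes $\bar s^2+42\bar s<420$, which holds for $\bar s\leq8$. The counts can then remain spread so thinly that no factor becomes active. For any one-signature law this condition holds once $K$ is large enough. So the last assertion of Theorem~\ref{thm:one} needs some lower bound on $\bar s/K$, and a generous upper bound on the rank is not harmless when counts are low.

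\section{Discussion}\label{sec:discussion}

Our results support the default strength $b=1$ of \citet{ZM}, which is twice what is needed to exclude duplicates. They also show that the strength should not follow $a$ below $1/2$. A user who wants a small gamma shape, to model sparse exposures, can take $b=\max(a,1/2)$. This changes only update (U4), and it places the elbow at $b$ counts per sample.

Several limitations remain. With more than one true signature, we bound the number of copies but not the total number of active factors. In particular, we do not rule out a factor that is a mixture of others. The sampler results are asymptotic in $N$, and the separation $\delta$ in Corollary~\ref{cor:near} is not explicit. We count active factors at each iteration, whereas \citet{ZM} apply the cutoff to averages along the chain. Finally, the trapping probability in Theorem~\ref{thm:trap} may be small when $\alpha$ is small, and \eqref{eq:cv} requires exposures that vary little between samples. Thus $1/2$ is the exact strength needed to cover all data, and less may suffice for a particular data set.

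\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Differences with previous work}\label{sec:previous}

\subsection{Pruning of redundant factors}
The theorems of \citet{ZM} describe $\mu$ and $\Theta$ given the latent counts. Ours integrate these counts out and describe the chain given the data. \citet{FLF} derived the marginal likelihood \eqref{eq:f} and used it to explain why its maximization tends to prune columns. \citet{WR} showed that local optima of sparse Bayesian learning with Gaussian priors are attained at sparse solutions. In our model, the corresponding property holds or fails according to the value of $b$. \citet{HME} bound the learning coefficient of overfitted NMF, which governs the total posterior mass rather than its local modes. We know of no earlier bound on the number of copies for a compressive hyperprior, nor of a guarantee for the rank reported by its sampler.

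\subsection{Samplers and optimizers}
\citet{AZ} prove fast mixing of Gibbs samplers for regular, identifiable hierarchical models, a class that excludes overfitted NMF. Theorem~\ref{thm:sampler} builds on the locally stationary distributions of \citet{LMRRW}. The entropy argument in Step 1, and the idea in Step 2 of transferring local stationarity to a second chain, follow their work. They also exclude an uninformative region by showing that one step moves away from it. Steps 4 and 5 obtain the exact second-order and boundary conditions needed here. For Langevin dynamics, hitting times of approximate local minima were studied by \citet{ZLC}. In Theorem~\ref{thm:one}, we differentiate along the segment towards the true parameter, as \citet{XFD} do for a Gaussian mixture fitted to one Gaussian.

\subsection{Inequalities for special functions}
For $J=2$, the continuous analogue of Lemma~\ref{lem:key} is the bound $I_{\nu+1}(x)/I_\nu(x)\geq x/[\nu+1+\{(\nu+1)^2+x^2\}^{1/2}]$ of \citet{Amos}, with $\nu=a-1/2$. \citet{SK} give related bounds for ratios of Kummer functions. Lemma~\ref{lem:key} treats finite counts and any number of components, and its proof uses neither result.

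\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:reg}
On compact subsets of $\mathcal D$, $\log f(x\mid R,\mu)$ and its first derivatives are $O(1+|x|^2)$. Moreover,
\begin{equation}\label{eq:euler}
\sum_mr_{mk}g_{mk}=y_k,\qquad \sum_kr_{mk}g_{mk}=E(X_m),\qquad y_k>0.
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{eq:f}, we have $\partial\log f/\partial\log p_k=E(Z_k\mid x)-\mu_k$ and $r_{mk}\,\partial\log f/\partial r_{mk}=E(Z_{mk}\mid x)$. The latter gives the two identities. It is positive when $x_mr_{mk}>0$, so $y_k>0$. If $x_m\geq1$ and $x'=x-e_m$, then
\[
\frac{\partial f(x)}{\partial r_{mk}}=f(x')\,p_k\{a+E(Z_k\mid x')\},\qquad
x_mf(x)=\sum_jr_{mj}\frac{\partial f(x)}{\partial r_{mj}}\geq af(x')\sum_jr_{mj}p_j.
\]
Hence $0\leq\partial\log f/\partial r_{mk}\leq x_m(a+|x|)/(a\sum_jr_{mj}p_j)$. Iterating the displayed inequality bounds $-\log f(x)$ from above, and $f\leq1$.
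\end{proof}

It follows that $\Phi$, $y$, $C$ and $g$ are continuous on $\mathcal D$, and that we may differentiate under the expectation. By the uniform law of large numbers, almost surely $\Phi_N\to\Phi$ uniformly on compact subsets of $\mathcal D$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
Rescale so that $p_{J-1}=1$ and $p_J=\rho$. The case $\rho=1$ follows by symmetry, so let $\rho<1$. Put $c=Ja$ and $\lambda=\rho^{c/(c+1)}$. We must show that $(EZ_{J-1},EZ_J)/a$ lies in
\[
\mathcal C=\Big\{(u,v)\in[0,\infty)^2:\frac{v}{1+v}\leq\frac{\lambda u}{1+u}\Big\}
=\Big\{(u,v)\in[0,\infty)^2: v\leq\frac{\lambda u}{1+(1-\lambda)u}\Big\}.
\]
This set is closed and convex, so the assertion is preserved under mixtures. In particular, we may fix the sum.

\emph{Reduction to two groups.} For $p_i\geq1$, as formal power series in $s$,
\[
(1-p_is)^{-a}=\sum_{l\geq0}\frac{(a)_l}{l!}(p_i-1)^l\,s^l(1-s)^{-a-l}.
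\]
Thus $\prod_{i\leq J-2}(1-p_is)^{-a}$ is a non-negative combination of the series $s^l(1-s)^{-(J-2)a-l}$. The law of $(Z_{J-1},Z_J)$ is therefore a mixture of laws in which the sum is reduced by $l$, and the other components are replaced by one component with parameter $1$ and shape $(J-2)a+l$. It suffices to treat one such law. Let $n$ be its sum and let $A=(J-1)a+l$, so that $A\geq a$ and $A+a\geq c$.

\emph{A recursion in the sum.} Let $d_n$ be the coefficient of $s^n$ in $(1-s)^{-A}(1-\rho s)^{-a}$. The two means, divided by $a$, are
\[
u_n=\sum_{i=1}^nd_{n-i}/d_n,\qquad v_n=\sum_{i=1}^n\rho^id_{n-i}/d_n,
\]
and $Au_n+av_n=n$. We have $d_{n+1}u_{n+1}=d_n(1+u_n)$ and $d_{n+1}v_{n+1}=\rho d_n(1+v_n)$. So $(u_{n+1},v_{n+1})$ is the image of $(u_n,v_n)$ under the map
\[
(u,v)\mapsto\zeta\,(U,\rho V),\qquad U=1+u,\quad V=1+v,\quad \zeta=\frac{AU+aV-A-a+1}{AU+a\rho V}.
\]
Order each segment $\{(u,v)\geq0:Au+av=n\}$ by $v$. The map sends the $n$th segment into the next and preserves the order, since $\rho V/U$ increases with $v$. The set $\mathcal C$ meets each segment in an initial interval. Since $(u_0,v_0)=(0,0)\in\mathcal C$, it suffices by induction to show that the last point of this interval is mapped into $\mathcal C$.

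At that point, $U\geq V$ and $(1-\lambda)UV=U-\lambda V$. The image lies in $\mathcal C$ if and only if $\lambda/(\rho V)-1/U\geq(1-\lambda)\zeta$, that is,
\[
(\lambda U/\rho-V)(AU+a\rho V)\geq(U-\lambda V)(AU+aV)-(1-\lambda)(A+a-1)UV.
\]
Expanding and dividing by $UV$, this becomes
\begin{equation}\label{eq:need}
(\lambda-\rho)\Big(\frac A\rho\,\frac UV+a\,\frac VU\Big)\geq1-\lambda.
\end{equation}
Since $U/V\geq1$ and $A\geq a$, the second factor is at least $A/\rho+a\geq c(1+1/\rho)/2$. Write $\rho=e^{-2(c+1)t}$ with $t>0$, so that $\lambda=e^{-2ct}$. The left side of \eqref{eq:need} is then at least
\[
2c\,e^{-ct}\sinh(t)\cosh\{(c+1)t\}\geq2e^{-ct}\,ct\cosh(ct)\geq2e^{-ct}\sinh(ct)=1-\lambda.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:copies}]
Let $\omega(y)=y/(a+y)$. We first show that for $\mu\geq5\varepsilon$, where $h(\mu)>0$,
\begin{equation}\label{eq:slope}
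\frac{d\log\omega\{h(\mu)\}}{d\log p}=\frac{a\kappa}{h(a+h)}<\frac a{a+b}.
\end{equation}
Put $\beta=b/a$, $q=\varepsilon/\mu\leq1/5$ and $w=(1+\beta)\mu$. Then
\[
h=w+b(1-q)-\beta\varepsilon,\qquad a+h=(a+\mu)(1+\beta-\beta q),\qquad a\kappa=(a+\mu)(w+bq).
\]
Thus \eqref{eq:slope} says that $(1+\beta-\beta q)h-(1+\beta)(w+bq)>0$. Using $(1+\beta)(1-q)\leq1+\beta-\beta q\leq1+\beta$ and $qw=(1+\beta)\varepsilon$, this difference is at least
\[
(1+\beta)\,b\,\{(1-q)^2-q-2\varepsilon/a\}\geq(1+\beta)\,b\,(11/25-2/5)>0.
\]

Now suppose that $J\geq2$ active factors share a signature and that $Jb\geq1$. Then $\gamma=Ja/(Ja+1)\geq a/(a+b)$. Condition on $X$ and on the latent counts of all other factors. The channel totals of the $J$ copies are then fixed, so the signature contributes a constant to \eqref{eq:f}. The sum of $1/\prod_{m,k}z_{mk}!$ over tables with given margins is proportional to $1/\prod_kz_k!$. Hence the totals $Z_k$ of the copies have the conditional law in Lemma~\ref{lem:key}. If $p_k\leq p_j$ are the two smallest parameters among the copies, then
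\begin{equation}\label{eq:pair}
\omega(y_k)\leq(p_k/p_j)^\gamma\,\omega(y_j).
\end{equation}
This inequality does not use (i) or (ii).

By \eqref{eq:slope}, $\omega\{h(\mu)\}/p^\gamma$ is strictly decreasing for $\mu\geq5\varepsilon$. If $p_k<p_j$, this and (i) contradict \eqref{eq:pair}.

If $p_k=p_j$, then $y_j=y_k$ and $C_{jj}=C_{kk}$ by symmetry. Lower $\log p_k$ by $\delta$, and differentiate the logarithm of \eqref{eq:pair} at $\delta=0$, using $\partial y_i/\partial\log p_k=C_{ik}$. With (i) and \eqref{eq:slope}, this gives
\[
C_{kk}-C_{jk}\geq\gamma\,y_k(a+y_k)/a>\kappa(\mu_k).
\]
So (ii) fails in the direction $e_j-e_k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sampler}]
The stable set is closed in $\mathcal D$. On it, (i) gives $h^{-1}(0)\leq\mu_k\leq h^{-1}(\bar s)$, while (iii) and \eqref{eq:euler} give $\sum_kr_{mk}\geq E(X_m)/\bar s$. Hence it is compact.

Let $\Pi$ be the posterior of $(Y,R,\Theta,\mu)$, and let $\nu$ be the law of this state after iteration $\tau$. We say that an update \emph{nearly preserves} $\nu$ if it changes $\nu$ by $o(1)$ in total variation.

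\medskip\noindent\emph{Step 1: each of (U1)--(U4) nearly preserves $\nu$.}
Let $\nu_0,\nu_1,\ldots$ be the laws after the successive single updates, starting with the first draw of $Y$. The marginal probability of the data is at most one. Taking expectations under the prior,
\[
\KL(\nu_0\,\|\,\Pi)\leq\sum_{m,n}E\big\{(R\Theta)_{mn}-X_{mn}\log(r_{m1}\theta_{1n})+\log X_{mn}!\big\}=O(N),
\]
because $E\theta_{kn}=\varepsilon$ and $E\log\theta_{1n}$ is bounded in $N$. For a Gibbs update, the chain rule gives $\KL(\nu_i\|\Pi)=\KL(\nu_i\|\nu_{i+1})+\KL(\nu_{i+1}\|\Pi)$. By Pinsker's inequality and Cauchy--Schwarz, the average distance between consecutive laws over the run is $O\{(N/T_N)^{1/2}\}$. So $\nu$ is within $o(1)$ of the law just after any given update of iteration $\tau$. That law is invariant under the update, which proves the claim.

Let $\psi=(d\nu/d\Pi)^{1/2}$. Since $\|f^{1/2}-g^{1/2}\|_2^2\leq\|f-g\|_1$, it also follows that, for each of the four blocks, $\psi$ is within $o(1)$ in $L^2(\Pi)$ of a function that does not depend on that block.

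\medskip\noindent\emph{Step 2: a collapsed update nearly preserves $\nu$.}
Fix an integer $L$, and call a sample \emph{light} if its total count is at most $L$. Let (UL) redraw the latent counts and exposures of all light samples jointly from their law given the data and $(R,\mu)$. Let $E_Y$, $E_\Theta$ and $E_*$ be the conditional expectations under $\Pi$ that integrate out the light latent counts, the light exposures, and both. By Step 1, $\|\psi-E_Y\psi\|_2$ and $\|\psi-E_\Theta\psi\|_2$ tend to zero.

For $0\leq j\leq L$, the $\Ga(a+j,1)$ density is at least the $\Ga(a,1)$ density on $[a+L,\infty)$. So for a light sample and any $(R,\mu)$, the reversible chain that redraws its exposures and then its latent counts satisfies Doeblin's condition with constant $\beta_L=\pr\{\Ga(a,1)\geq a+L\}^K$. Its second eigenvalue is the squared maximal correlation between the two, and is at most $1-\beta_L$. For independent pairs, the maximal correlation between the two vectors is the largest of the individual ones \citep{Wit}. Hence $\|E_YE_\Theta-E_*\|\leq(1-\beta_L)^{1/2}$, and
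\[
\|\psi-E_*\psi\|_2\leq\|\psi-E_YE_\Theta\psi\|_2+(1-\beta_L)^{1/2}\|\psi-E_*\psi\|_2 .
\]
Therefore $\|\psi-E_*\psi\|_2\to0$. The measure $(E_*\psi)^2\Pi$ is invariant under (UL) and within $o(1)$ of $\nu$, which proves the claim.

\medskip\noindent\emph{Step 3: tightness and condition (i).}
Any bound in probability that holds just after one of these five updates also holds under $\nu$. Write $\bar Y_k$ and $\bar\theta_k$ for the averages of $Y_{nk}$ and $\theta_{kn}$ over samples, and put $\xi_{mk}=Nr_{mk}$. Updates (U3), (U4) and (U2) give, respectively,
\begin{gather}
\bar\theta_k=p_k(a+\bar Y_k)+O_p(N^{-1/2}),\qquad (a+b)\mu_k=b\varepsilon+a\bar\theta_k+O_p(N^{-1/2}),\label{eq:u34}\\
A_{mk}=\xi_{mk}\bar Y_k+O_p\{(1+\xi_{mk})^{1/2}\}.\label{eq:u2}
\end{gather}
For \eqref{eq:u2}, note that after (U2) the variable $\xi_{mk}\bar Y_k$ has conditional mean $A_{mk}+O(1)$ and variance at most $\alpha+A_{mk}$. Since $\bar Y_k\leq\bar s+o(1)$, this also gives $A_{mk}=O_p(1+\xi_{mk})$.

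By \eqref{eq:u34}, $\mu_k$ is bounded away from zero and infinity, and $\bar Y_k=h(\mu_k)+o_p(1)$. Summing \eqref{eq:u2} over $k$ gives $\bar s\sum_kr_{mk}\geq E(X_m)+o_p(1)$. So with probability tending to one, $(R,\mu)$ lies in a fixed compact set $\mathcal D_0\subset\mathcal D$.

Let a superscript $L$ restrict a sum over samples, or an expectation under $P$, to light samples. After (UL), $A^L_{mk}$ is a sum of independent variables in $[0,L]$, so its variance is at most $L$ times its mean. Thus
\begin{equation}\label{eq:uL}
A^L_{mk}=\xi_{mk}\{g^L_{mk}(R,\mu)+o_p(1)\}+O_p(\xi_{mk}^{1/2}).
\end{equation}
Summing over $m$ gives $\bar Y^L_k=y^L_k+o_p(1)$. The other samples contribute at most $E\{S1(S>L)\}+o(1)$ to each of $\bar Y_k$ and $y_k$. As $L$ is arbitrary, $\bar Y_k=y_k(R,\mu)+o_p(1)$.

Pass to a subsequence along which $(R,\mu)$ converges in law. It suffices to show that the limit is stable almost surely. We have just shown that it satisfies (i).

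\medskip\noindent\emph{Step 4: condition (ii).}
Use the rates $u_k=a/\mu_k$, and put $D=\diag\{(a+b)/u_k^2\}$ and $V=E\{\cov(\theta\mid X)1(S\leq L)\}$. Define
\[
W_k=N^{1/2}\Big\{\frac{a+b}{u_k}-\frac{b\varepsilon}a-\frac1N\sum_{n\text{ not light}}\theta_{kn}-\frac1N\sum_{n\text{ light}}E(\theta_{kn}\mid X_{\cdot n},R,u)\Big\}.
\]
By \eqref{eq:u34} and Step 2, $W$ is tight. The vector in braces has Jacobian $V-D+o(1)$ in $u$, uniformly on $\mathcal D_0$.

Apply (UL) and then (U4) to a draw from $\nu$, and mark the new values with primes. These updates leave $R$ and the other samples unchanged. By the central limit theorem,
\[
N^{1/2}\{(a+b)/u'-(a+b)/u\}=\zeta-W,
\]
where, given the old state, $\zeta$ is asymptotically $\mathrm N(0,V+D)$. The terms $V$ and $D$ come from the two updates. The convergence is uniform for $(R,\mu)\in\mathcal D_0$ and bounded $W$, since light samples take finitely many values. Hence $N^{1/2}(u'-u)=D^{-1}(W-\zeta)+o_p(1)$, and
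\[
W'=VD^{-1}W-(VD^{-1}-I)\zeta+o_p(1).
\]
The new state has law within $o(1)$ of $\nu$. Along a further subsequence, $(R,u,W)$ and $(R,u,W')$ therefore have the same limit law. For almost every limiting $(R,u)$, the conditional law of $W$ is thus stationary for this Gaussian autoregression.

Suppose that $V\not\preceq D$ at such a point. Then $VD^{-1}$ has a real left eigenvector $w$ with eigenvalue $\lambda>1$. The characteristic function $\varphi$ of $w^\top W$ satisfies $|\varphi(t)|=|\varphi(\lambda t)|e^{-ct^2}$ for some $c>0$. Iterating gives $|\varphi(\lambda^{-j})|\leq e^{-c}$ for all $j\geq0$, which contradicts continuity at zero. So $V\preceq D$ almost surely.

Now let $L\to\infty$. By (U3) and the law of total covariance,
\[
E\{\cov(\theta\mid X)\}=\diag(p)\{C+\diag(a+y_k)\}\diag(p).
\]
Hence $C\preceq\diag\{(a+b)(a+\mu_k)^2/a^2-a-y_k\}$. When $y_k=h(\mu_k)$, the diagonal entries equal $\kappa(\mu_k)$. This is (ii).

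\medskip\noindent\emph{Step 5: condition (iii).}
Fix $m,k,L$, and write $\xi=\xi_{mk}$, $g=g^L_{mk}$ and $y=y_k>0$. Pass to a subsequence along which $(R,\mu,\xi)$ converges in law on $\mathcal D_0\times[0,\infty]$. Since $A^L_{mk}\leq A_{mk}$, equations \eqref{eq:u2} and \eqref{eq:uL} give $\xi\{g-y+o_p(1)\}\leq O_p\{(1+\xi)^{1/2}\}$. In the limit, therefore, $\xi<\infty$ almost surely on the event $B=\{g>y\}$.

Apply (UL) and then (U2). Equation \eqref{eq:u2} holds both before and after (U2), with the same latent counts, so $R'-R=o_p(1)$. Thus $(R,\mu,\xi')$ has the same limit law as $(R,\mu,\xi)$.

Under (UL), the light variables $Y_{mnk}$ are independent, with $\pr(Y_{mnk}\geq1)=O(r_{mk})$ and $\pr(Y_{mnk}\geq2)=O(r_{mk}^2)$ uniformly on $\mathcal D_0$. For bounded $\xi$, their sum is therefore asymptotically $\mathrm{Poisson}(g\xi)$. By the gamma representation of the Dirichlet law, $\xi'=G/\{y+o_p(1)\}$, where $G\sim\Ga(\alpha+A'_{mk},1)$ and $A'_{mk}$ is at least that sum. In the limit, on $B$,
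\[
E\{e^{-(g-y)\xi'}\mid R,\mu,\xi\}\leq(y/g)^\alpha\exp\{g\xi(y/g-1)\}=(y/g)^\alpha e^{-(g-y)\xi}.
\]
The variables $e^{-(g-y)\xi'}$ and $e^{-(g-y)\xi}$ have the same expectation over $B$. On $B$, the second is positive and $(y/g)^\alpha<1$. Hence $\pr(B)=0$. Letting $L\to\infty$ gives (iii).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:near}]
The set of parameters at which some $J_b+1$ active factors share a signature is closed. By Theorem~\ref{thm:copies} it is disjoint from the compact stable set, and so lies at a positive distance from it. Now apply Theorem~\ref{thm:sampler}.
\end{proof}

The remaining proofs use the following lemma.

\begin{lemma}\label{lem:one}
For a one-signature law, $\Phi(R,\mu)\geq\Phi(R^\circ,\mu)$, with equality only if $R=R^\circ$. Moreover, \textup{(iii)} implies $R=R^\circ$.
\end{lemma}

\begin{proof}
Under the model, the joint law of $S$ and $w=\theta/|\theta|$ does not depend on $R$. Given $S=s$, the vector $w$ has a positive density on the simplex, and the $s$ mutations are independent draws from $Rw$. Let $\ell>0$ be the likelihood ratio of this ordered sequence, with $w$ integrated out, against $s$ independent draws from $r^0$. Then $\Phi(R,\mu)-\Phi(R^\circ,\mu)=-E\log\ell\geq0$, with equality only if $\ell\equiv1$ for every $s$ in the support of $S$.

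If $\ell\equiv1$ for some $s\geq2$, then given $S=s$ the vector $Rw$ has mean $r^0$ and zero covariance. So $Rw=r^0$ for almost every $w$, and $R=R^\circ$. This proves the first assertion.

Differentiate along $R+t(R^\circ-R)$ at $t=0$. The derivative of $Rw$ is $r^0-Rw$. So the derivative of $\ell$ is $\sum_{j\leq s}(E_j\ell-\ell)$, where $E_j$ averages the $j$th mutation over $r^0$. By \eqref{eq:euler},
\[
\sum_{k}\Big(\sum_mr^0_mg_{mk}-y_k\Big)=\frac d{dt}E\log\ell=E\sum_{j\leq S}\big\{E_j(\ell)\,E_j(1/\ell)-1\big\}.
\]
Under (iii), the left side is at most zero. By Cauchy--Schwarz, each term on the right is non-negative, and has expectation zero only if $\ell$ does not depend on the $j$th mutation. Hence $\ell\equiv1$ and $R=R^\circ$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
Lemma~\ref{lem:one} gives the first assertion. By Theorem~\ref{thm:sampler}, $R^{(\tau)}\to R^\circ$ in probability, so Corollary~\ref{cor:near} gives the second. At a stable point, $\sum_kh(\mu_k)=\bar s$. Under the last hypothesis, therefore, $\max_k\mu_k\geq h^{-1}(\bar s/K)>5\varepsilon$, and Theorem~\ref{thm:sampler} gives $\pr(\widehat K_\tau\geq1)\to1$.
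\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:trap}]
At $z^\circ$, the mutations of a sample are allocated independently according to a $\mathrm{Dir}(a,\ldots,a)$ vector. The Dirichlet-multinomial moments give
\[
y_k=\bar s/K=h(\mu^\circ),\qquad C=\frac{\sigma_K}K\Big(I-\frac{\one\one^\top}K\Big).
\]
So $\Phi(R^\circ,\cdot)$ has zero gradient and a positive definite Hessian at $\mu^\circ\one$. By Lemma~\ref{lem:one}, $z^\circ$ is a strict local minimizer of $\Phi$.

Measure distances by the largest difference between logarithms of coordinates, and let $B_\delta$ be the closed ball of radius $\delta$ about $z^\circ$. Let $Q_z$ be the law of $Y$ given the data and $(R,\mu)=z$, and put $Q=Q_{z^\circ}$. Comparing the summands in \eqref{eq:f} shows that, uniformly in $Y$ and in $z\in B_\delta$ for small $\delta$,
\begin{equation}\label{eq:ratio}
|\log(Q_z/Q)|\leq O(\delta)N,\qquad |\Phi_N(z)-\Phi_N(z^\circ)|\leq O(\delta).
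\end{equation}

\medskip\noindent\emph{Step 1: one iteration.}
Let
\[
\phi(u)=\frac{b\varepsilon+a(a+\bar s/K)\,u/(a+u)}{a+b}.
\]
This function is increasing and bounded, with $\phi(0)>0$, and its only positive fixed point is $\mu^\circ$. So the sequence $u_0=\varepsilon$, $u_{t+1}=\phi(u_t)$ converges to $\mu^\circ$.

The squared sample totals sum to $O(N)$. By Hoeffding's inequality, any fixed deviation of $A_{mk}/N$ from $r^0_m\bar s/K$ has exponentially small probability under $Q$. Together with Chernoff bounds for gamma variables, this gives the following fact.
\begin{itemize}
\item[(F)] For all $u,\delta>0$ there is $\eta>0$, not depending on $\alpha$, such that the following holds for large $N$. Let $(Y,\mu)$ follow a sub-probability measure whose $Y$-marginal is at most $e^{\eta N}Q$, and under which $\mu$ is within $\eta$ of $u\one$. Then (U2)--(U4) produce $(R,\mu)$ within $\delta$ of $(R^\circ,\phi(u)\one)$, outside a set of measure $e^{-\eta N}$.
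\end{itemize}

\noindent\emph{Step 2: exits are rare.}
Choose $\delta$ so that $B_\delta\subset\mathcal O$ and $z^\circ$ is the only minimizer of $\Phi$ on $B_\delta$. Let $\widetilde\Pi$ be the multiple of the posterior under which $(R,1/\mu)$ has density $\exp[-N\{\Phi_N-\Phi_N(z^\circ)\}]$ relative to the Dirichlet prior times Lebesgue measure. It is invariant for the sampler.

Let $0<\delta'<\delta$. Since $\Phi_N\to\Phi$ uniformly on $B_\delta$, the mass $\widetilde\Pi(B_\delta\setminus B_{\delta'})$ is exponentially small, and $\widetilde\Pi(B_{\delta'})\leq e^{o(N)}$. Under $\widetilde\Pi$, given $(R,\mu)=z$, the next latent counts have law $Q_z$. For small $\delta'$, \eqref{eq:ratio} and (F) show that a move from $B_{\delta'}$ to the complement of $B_\delta$ has exponentially small probability. Hence there is $c>0$, not depending on $\alpha$, such that leaving $B_\delta$ at a given iteration has measure at most $e^{-3cN}$ for the chain started from $\widetilde\Pi$.

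\medskip\noindent\emph{Step 3: entrance from the prior.}
Let $\eta>0$ be small, and choose $t_0\geq1$ with $u_{t_0}$ within $\eta$ of $\mu^\circ$. Given tolerances $\delta_0,\ldots,\delta_{t_0}$ with $\delta_t\leq\delta_{t+1}/2$, let $\mathcal A_t$ be the event that $(R^{(i)},\mu^{(i)})$ is within $\delta_i$ of $(R^\circ,u_i\one)$ for all $i\leq t$. For $i=0$, we replace $R^\circ$ here by the matrix with entries $1/M$.

In iteration $t+1$, the allocation probabilities are proportional to $r^{(t)}_{mk}p^{(t-1)}_kG_{kn}$, with $G_{kn}\sim\Ga(a+Y^{(t)}_{nk},1)$. In the first iteration they are proportional to $r^{(0)}_{mk}\mu^{(0)}_kG_{kn}$, with $G_{kn}\sim\Ga(a,1)$. On $\mathcal A_t$, they are at most $e^{O(\delta_t)}G_{kn}/\sum_jG_{jn}$. Allocation with probabilities $G_{kn}/\sum_jG_{jn}$ produces the law $Q$ in the first iteration and preserves it afterwards. There are $O(N)$ mutations and $\sum_{i\leq t}\delta_i\leq2\delta_t$, so by induction
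\begin{equation}\label{eq:dom}
\pr(Y^{(t+1)}\in\cdot\,,\ \mathcal A_t)\leq e^{O(\delta_t)N}Q.
\end{equation}
Take $\delta_{t_0}=\eta$. Then choose $\delta_{t_0-1},\ldots,\delta_0$ in turn, each so small that \eqref{eq:dom} and (F) give $\pr(\mathcal A_t\setminus\mathcal A_{t+1})\to0$. Since $\mu^{(0)}\to\varepsilon\one$ in probability, $\pr(\mathcal A_{t_0})$ converges to the prior probability that $R^{(0)}$ is within $\delta_0$ of the uniform matrix. This probability is positive. It tends to one as $\alpha\to\infty$, because the tolerances do not depend on $\alpha$.

\medskip\noindent\emph{Step 4: conclusion.}
Given $(R^{(t_0)},\Theta^{(t_0)})$ and the earlier states, $\mu^{(t_0)}$ and $Y^{(t_0+1)}$ are independent. Near $1/\mu^\circ$, the conditional density of each $1/\mu_k^{(t_0)}$ is $O(N^{1/2})$, whatever its rate. So the argument for \eqref{eq:dom} shows that, on $\mathcal A_{t_0}$, the law of $(Y^{(t_0+1)},1/\mu^{(t_0)})$ is at most $e^{O(\eta)N}$ times the product of $Q$ and Lebesgue measure. It is supported where $\mu$ is within $2\eta$ of $\mu^\circ\one$.

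On that set, the $\widetilde\Pi$-marginal of $(Y,1/\mu)$ is at least $e^{-O(\eta)N}$ times the same product. This follows from \eqref{eq:ratio} by integrating over $R$ within $\eta$ of $R^\circ$. The rest of the iteration depends only on $(Y,\mu)$. For small $\eta$, the law of the state at time $t_1=t_0+1$ on $\mathcal A_{t_0}$ is therefore at most $e^{cN}\widetilde\Pi$. By (F), this state lies in $B_\delta$ outside an event of vanishing probability. By Step 2, the probability of $\mathcal A_{t_0}$ together with a later exit before time $e^{cN}$ is at most $e^{cN}e^{cN}e^{-3cN}\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:trap}]
Put $y=\bar s/K=h(\mu^\circ)$.

(a) Inequality \eqref{eq:dup} forces $y>b$. Since $h(\mu)\leq b+(a+b)\mu/a$, we have $\mu^\circ\geq a(y-b)/(a+b)$. Hence
\[
\kappa(\mu^\circ)\geq\frac{(a+b)\mu^\circ(a+\mu^\circ)}{a^2}\geq\frac{(y-b)(y+a)}{a+b}>\frac{\sigma_K}K.
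\]
Also $\mu^\circ>5\varepsilon$, because $y>h(5\varepsilon)$.

(b) We have $\kappa(\mu)\geq b\varepsilon(a+\mu)/(a\mu)\geq b-h(\mu)$, so $K\kappa(\mu^\circ)\geq Kb-\bar s>\sigma_K$. Since $\sigma_K\geq\bar s$, the hypothesis gives $y<b/2$. As $h(5\varepsilon)>4b/5$, we get $\mu^\circ<5\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pro:post}]
(a) Write $\mu_k=\varepsilon u_k$ for $k>J$. As $\varepsilon\to0$, the bounds in the proof of Lemma~\ref{lem:reg} show that $\Phi(R^\circ,\mu)-Jb\log(1/\varepsilon)$ converges locally uniformly to
\[
\Big\{-E\log f_J(X\mid\mu_1,\ldots,\mu_J)+b\sum_{k\leq J}\log\mu_k\Big\}+b\sum_{k>J}(\log u_k+1/u_k),
\]
where $f_J$ is \eqref{eq:f} with $J$ copies of $r^0$. Apply the first calculation in the proof of Theorem~\ref{thm:trap} with $J$ factors and $\varepsilon=0$. By \eqref{eq:dup}, the term in braces has a strict local minimum at $\mu_k=a(\bar s/J-b)/(a+b)$. The other term has a strict minimum at $u_k=1$. Hence $\Phi(R^\circ,\cdot)$ has local minimizers converging to this point as $\varepsilon\to0$, and they eventually have exactly $J$ active factors. By Lemma~\ref{lem:one}, they are local minimizers of $\Phi$.

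(b) Step 3 in the proof of Theorem~\ref{thm:sampler} applies with $\nu=\Pi$, so the posterior concentrates on a compact set $\mathcal D_0$. The density is proportional to $e^{-N\Phi_N}$, the reference measure has full support, and $\Phi_N\to\Phi$ locally uniformly. So the posterior concentrates near the global minimizers of $\Phi$. By Lemma~\ref{lem:one}, these have $R=R^\circ$.

Let $\mu_1$ be the largest weight. The model probability that $S=s$ is at most $(Ka)_s\,p_1^s/s!$. Hence, with a constant $c_0$ that does not depend on $\varepsilon$,
\[
\Phi(R^\circ,\mu)\geq b\log(1/\varepsilon)-c_0+\{\bar s\log(1+a/\mu_1)+b\log\mu_1\}+b\sum_{k\geq2}\{\log(\mu_k/\varepsilon)+\varepsilon/\mu_k\}.
\]
At $\mu=(1,\varepsilon,\ldots,\varepsilon)$, the left side is $b\log(1/\varepsilon)+O(1)$. Since $\bar s>b$, each term in braces is bounded below and tends to infinity at both ends of its range. So at a global minimizer, $\mu_1$ and $\mu_k/\varepsilon$ for $k\geq2$ stay in a compact subset of $(0,\infty)$ as $\varepsilon\to0$.

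For $k\geq2$ we then have $p_k/p_1\to0$, and $y_k\to0$ by dominated convergence. For small $\varepsilon$, condition (i) gives $h(\mu_k)=y_k<4b/5<h(5\varepsilon)$. Thus $\mu_k<5\varepsilon<\mu_1$ for all $k\geq2$ at every global minimizer.
\end{proof}

\end{document}
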